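\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gO}{\mathcal{O}}
\DeclareMathOperator{\sech}{sech}

\title{REWIND: How Many Clipping Decisions Does\\ Relaxed Smoothness Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonconvex $(L_0,L_1)$-smooth function with initial gap $\Delta$, clipped gradient descent finds an $\epsilon$-stationary point in $\gO(B)$ steps, where $B=\Delta L_0/\epsilon^2$. A fixed step size costs an extra factor $\Lambda=\Delta L_1^2/L_0$. Episodic gradient clipping lies between the two: it inspects the gradient once and then commits to a whole episode of steps. We ask how few such decisions suffice. If the decisions are based on the gradients at the ends of episodes, the answer is all or nothing. Any improvement over the fixed step size beyond a constant factor requires $\Omega(B/\log(L_0/(L_1\epsilon)))$ decisions, and this many already give the full speed of clipping. The lower bound allows randomization and returning to earlier checkpoints. It also holds for methods that observe everything but never return. In contrast, checkpoints together with the loss at the ends of episodes give an exponential saving. Our algorithm REWIND takes $\gO(B)$ steps and only $\gO(\Lambda\log(L_0/(L_1\epsilon)))$ decisions. When the loss curve of a finished episode is available, the optimal number of steps with $K$ decisions is $\Theta(B+B\Lambda/K)$. An upper bound of this form also holds in stochastic federated learning with heterogeneous data.
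\end{abstract}

\section{Introduction}

The usual explanation for the success of gradient clipping \citep{pascanu} is that the curvature of a training loss grows with its gradient. \citet{jzhang} formalized this as $(L_0,L_1)$-smoothness. For a function with initial gap $\Delta$ and a tolerance $\epsilon$, put
\begin{equation}\label{eq:params}
B=\frac{\Delta L_0}{\epsilon^2},\qquad \Lambda=\frac{\Delta L_1^2}{L_0},\qquad \ell=\frac{L_0}{L_1\epsilon},\qquad\text{so that}\quad B=\Lambda\ell^2 .
\end{equation}
For small $\epsilon$, clipped gradient descent needs $\gO(B)$ steps \citep{bzhang}, which is optimal \citep{carmon}. With a fixed step size the bound is $\gO(B\Lambda)$ \citep{li}. Clipping gains the factor $\Lambda$ by measuring the gradient before every step.

In distributed training this measurement is a synchronization point. The EPISODE algorithm of \citet{episode} takes it once per round. If the global gradient is small at the start of a round, all steps of that round run unclipped. This makes the number of \emph{clipping decisions} a resource separate from the number of steps. However, the analysis of EPISODE keeps the step sizes of a round summing to $\gO(1/L_0)$, so it uses order $B$ decisions even without noise or heterogeneity. At the other extreme, one decision gives $\gO(B\Lambda)$ steps. We are not aware of any result on the range in between.

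\begin{table}[t]
\centering\small
\caption{Steps $T$ and decisions $K$ for an $\epsilon$-stationary point with exact gradients. The last four rows give the least possible $K$ for any step budget $CB\le T\le cB\Lambda$, where $c,C$ are absolute constants. ``Rollback'' means that an episode may start from an earlier checkpoint. EPISODE takes $I$ steps per round, and its entry counts rounds.}
\label{tab}
\begin{tabular}{@{}llccc@{}}
\toprule
Method & Information used & Rollback & $T$ & $K$\\
\midrule
Fixed step \citep{li} & none & no & $\gO(B\Lambda)$ & $1$\\
Clipping \citep{bzhang} & every gradient norm & no & $\gO(B)$ & $\gO(B)$\\
EPISODE \citep{episode} & gradient norms & no & $\gO(BI)$ & $\gO(B)$\\
\midrule
Theorem \ref{thm:grad} & endpoint gradients & yes or no & $T$ & $\Theta(B/\ln\ell)$\\
Theorem \ref{thm:grad} & whole trajectory & no & $T$ & $\Theta(B/\ln\ell)$\\
Theorem \ref{thm:rewind} & endpoint losses, norms & yes & $T$ & $\Omega(\frac{B\Lambda}{T})$, $\gO(\frac{B\Lambda}{T}\ln B)$\\
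Theorem \ref{thm:rewind} & log of the episode & yes & $T$ & $\Theta(B\Lambda/T)$\\
\bottomrule
\end{tabular}
\end{table}

In this work we determine the trade-off for methods that keep the step size constant within an episode, as the unclipped rounds of EPISODE do. Table \ref{tab} gives the results. Our contributions are as follows.
\begin{itemize}
\item We prove that episodic clipping can save a logarithmic factor in decisions and no more. A method that sees only endpoint gradients and makes $o(B/\ln\ell)$ decisions needs $\Omega(B\Lambda)$ steps, as if it made none. The same holds for a method that sees everything but cannot roll back. The proof hides a short stretch of the objective that throws the iterate onto a high plateau, where the gradient is exactly what it was before.
\item We give REWIND, which checks the loss after a long episode and bisects the episode if the check fails. It matches the step count of clipping with a number of decisions logarithmic in $1/\epsilon$. By the lower bounds, neither the loss nor the rollback can be removed. We also prove that its trade-off is optimal up to the cost of the bisection.
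\item We show that a number of decisions independent of $\epsilon$ suffices under the noise and heterogeneity assumptions of EPISODE.
\end{itemize}

\section{Related Work}

\paragraph{Gradient Clipping}
Upper bounds under relaxed smoothness appear in \citet{jzhang,bzhang,koloskova,li}, and \citet{liang} study the stochastic oracle complexity. \citet{jzhang} and \citet{signsgd} prove lower bounds for one fixed step size, with a logarithmic loss. \citet{adaptive} prove lower bounds for several adaptive rules that react at every step. These works count gradient evaluations only. We borrow from \citet{jzhang} the fact that a step that is too large diverges between exponential walls. We also use fresh orthogonal directions, as zero-chain constructions do \citep{carmon}. The new difficulty is that one function must defeat many adaptively chosen step sizes without leaving a trace in the observed gradients. Our upper bounds use the known fact that large gradients are rare along a descent path; see \citet{gorbunov} for the convex case.

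\paragraph{Federated Learning}
\citet{celgc} clip every local step on homogeneous data. \citet{episode} introduce episodic clipping for heterogeneous data, and \citet{episodepp} extend it to client sampling. All three make at least one decision per round.

\paragraph{Function Values and Rollback}
Taking several unchecked steps and reverting when a merit function has not decreased is the watchdog technique of \citet{watchdog}. Restarting from a checkpoint after a loss spike is common in language model training \citep{opt,palm}. \citet{qi} avoid the synchronization needed for clipping by validating a step afterwards and undoing it if necessary. The closest separation to ours is due to \citet{chewi}. They show that in one dimension, function values and bisection reduce the number of oracle calls from polynomial to logarithmic in $1/\epsilon$. No such reduction is possible in high dimension \citep{carmon}. REWIND applies bisection along the time axis of a trajectory. It saves decisions, not gradient evaluations, and does so in every dimension.

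\section{Problem Setup and Preliminaries}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between lines. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The \emph{time} taken by a sequence of gradient steps is the sum of their step sizes.

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$, the initial point $x_0$ and the parameters in \eqref{eq:params} satisfy:
(i) $f$ is $C^2$ and $(L_0,L_1)$-smooth, that is, $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$;
(ii) $f(x_0)-\inf f\le\Delta$;
(iii) $\Lambda\ge1$ and $\ell\ge3+\ln\Lambda$.
\end{assumption}

\begin{definition}\label{def:method}
A \emph{$(K,T)$-method} keeps a set of checkpoints, initially $\{x_0\}$. In each \emph{episode} it chooses a checkpoint, a step size $\eta\in(0,2/L_0]$ and a length $I\ge0$. Then $I$ steps $x\gets x-\eta\nabla f(x)$ are run from that checkpoint. The last iterate becomes a checkpoint, and the method receives a \emph{report}. Its choices may depend on $d,x_0,L_0,L_1,\Delta,\epsilon$, a random seed and the earlier reports. Whatever the reports are, it uses at most $K$ episodes and $T$ steps in total, and outputs a checkpoint.

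The method is \emph{forward} if it always starts from, and finally outputs, the newest checkpoint. It \emph{succeeds} if, for every $d$ and every instance satisfying Assumption \ref{ass}, its output is $\epsilon$-stationary with probability at least $1/2$.
\end{definition}

\begin{definition}
A \emph{gradient report} is the exact gradient at the last iterate of the episode. A \emph{log report} is any string of $\lfloor2^B\rfloor$ bits computed from the iterates, losses and gradients of the episode. A \emph{loss report} is a log report that depends only on the losses and gradient norms at the first and last iterates.
\end{definition}

\noindent\textbf{Remark:} Each episode is one decision, and discarded steps count towards $T$. An unclipped round of EPISODE on one client with exact gradients is one episode. A clipped or normalized step needs the current gradient norm, so it is an episode of length one. Step sizes above $2/L_0$ already diverge on $L_0x^2/2$. The length limit on log reports only excludes infinite precision; our algorithms use $\gO(\ln B)$ bits. Condition (iii) says that clipping can matter and that $\epsilon$ is small.

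\section{Algorithm and Analysis}

\subsection{Main Challenges and Algorithm Design}

\paragraph{Main Challenges}
A gradient of size $\epsilon$ can explode within time $\gO(\ln\ell/L_0)$. A small gradient therefore certifies only that much of the future. One might hope to run much longer episodes and detect an explosion afterwards. The lower bound shows that the final gradient cannot do this, because the iterate may have landed on a gentle slope far above its starting level. The loss does detect the event. It is still not enough to discard the episode and reduce the step size, since the rerun follows a different path and may gain nothing from the failure.

\paragraph{Algorithm Design}
REWIND (Algorithm \ref{alg}) turns each failure into progress. It has a parameter $m\in[1,\Lambda]$ and uses a step size of order $m$ times the safe one. We say that $I$ steps from $x$ to $x'$ \emph{pass} if
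\[
f(x')\le f(x)-I\eta\epsilon^2/2 .
\]
If a run fails, so does one of its halves, and bisection finds a single failing step. At that step the gradient is either at most $\epsilon$, or so large that one clipped step gains $\Omega(\Delta/m)$. The second case can occur only $\gO(m)$ times.

\begin{algorithm}[t]
\caption{REWIND}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x\gets x_0$, $\eta\gets m/(4L_1^2\Delta)$, $n\gets\lceil 8B\Lambda/m^2\rceil$.
\LOOP
\STATE Run $n$ steps of size $\eta$ from $x$, ending at $x'$.
\IF{the run passes}
\STATE $x\gets x'$.
\ELSE
\STATE $I\gets n$.
\WHILE{$I>1$}
\STATE Run $\lfloor I/2\rfloor$ steps of size $\eta$ from $x$, ending at $x'$.
\STATE If the run passes, set $x\gets x'$ and $I\gets\lceil I/2\rceil$. Otherwise set $I\gets\lfloor I/2\rfloor$.
\ENDWHILE
\STATE If $\|\nabla f(x)\|\le\epsilon$, return $x$.
\STATE $x\gets x-\eta'\nabla f(x)$, for any $\eta'$ with $\frac14\le\eta'(L_0+L_1\|\nabla f(x)\|)\le\frac12$.
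\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

In the next two theorems the parameters satisfy Assumption \ref{ass}(iii), and $\Lambda_0$ is an absolute constant.

\begin{theorem}\label{thm:grad}
\begin{enumerate}
\item[(a)] Let $\Lambda\ge\Lambda_0$. Suppose that a $(K,T)$-method uses gradient reports, or that it is forward and observes all iterates, losses and gradients exactly. If it succeeds, then
\[
K\ge \frac{cB}{\ln\ell}\qquad\text{or}\qquad T\ge cB\Lambda .
\]
This holds already in dimension $\gO(\ln\Lambda)$.
\item[(b)] A forward method that uses only endpoint gradient norms succeeds with $K=\gO(B/\ln\ell)$ and $T=\gO(B)$. Another succeeds with $K=1$ and $T=\gO(B\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rewind}
\begin{enumerate}
\item[(a)] For every $m\in[1,\Lambda]$, REWIND returns an $\epsilon$-stationary point using loss reports, with
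\[
T=\gO(B\Lambda/m),\qquad K=\gO\big(m\ln(\Lambda\ell/m)\big).
\]
With log reports the same $T$ is attained with $K=\gO(m)$.
\item[(b)] Let $\Lambda\ge\Lambda_0$ and $K\ge1$. Every $(K,T)$-method that succeeds with log reports has
\[
T\ge c\left(B+\frac{B\Lambda}{K}\right)=c\left(\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta^2L_1^2}{K\epsilon^2}\right).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} The case $K=1$ in Theorem \ref{thm:grad}(b) is the bound of \citet{li}, included for completeness. The theorems have the following consequences.
\begin{enumerate}
\item The number of decisions in EPISODE is optimal up to the factor $\ln\ell$ among rules based on endpoint gradients. A smaller budget of decisions does not buy a proportional part of the speedup.
\item Fix $L_0,L_1,\Delta$ with $\Lambda$ large, take $T=CB$, and let $\epsilon\to0$. Gradient reports need $\Theta(\epsilon^{-2}/\ln(1/\epsilon))$ decisions. Loss reports need $\gO(\ln(1/\epsilon))$, and log reports need $\gO(1)$.
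\item With log reports, the $\gO(B)$ step count of clipping needs $\Theta(\Lambda)$ decisions. The factor that clipping saves is thus also the number of times it has to intervene.
\end{enumerate}

We now turn to the setting of \citet{episode}. Let $f=\frac1N\sum_{i=1}^Nf_i$, where each $f_i$ is $C^2$ and $(L_0,L_1)$-smooth and $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$. Each client has unbiased stochastic gradients with error at most $\sigma$ almost surely. A step now uses the mean of $Nb$ independent stochastic gradients, $b$ from each client. Samples may be reused when steps are replayed.

\begin{theorem}\label{thm:fed}
Put $\bar L_0=L_0+L_1\kappa$ and $\bar L_1=\rho L_1$. Define \eqref{eq:params} with these constants, and suppose that Assumption \ref{ass}(ii) and (iii) hold. For every $m\in[1,\Lambda]$, a method with rollback, whose reports consist of two integers, finds an $\epsilon$-stationary point with probability at least $3/4$ using $K=\gO(m)$ episodes and
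\[
T=\gO\left(\frac{\Delta\bar L_0\sigma^2}{Nb\epsilon^4}+\frac{\Delta(\bar L_0+\bar L_1\sigma)}{\epsilon^2}+\frac{\Delta^2\bar L_1^2}{m\epsilon^2}\right)\ \text{steps}.
\]
\end{theorem}

\noindent\textbf{Remark 2:} This method simulates a form of clipped minibatch SGD, and each step is one communication round. The new content is the number of decisions, which depends on none of $\epsilon$, $\sigma$ and $N$.

\subsection{Proof Sketch of the Lower Bounds}\label{sec:sketch}

We define the hard function here and state its three properties. The proofs are in Appendices \ref{app:lemmas} and \ref{app:main}. We work at a scale where the tolerance is $\delta=1/\ell\le1/3$ and all step sizes are at most $1$. Fix smooth functions on $\R$ with the following properties:
\begin{itemize}
\item $\beta$ is supported on $[-1,1]$, and $\sum_{k\in\mathbb Z}\beta(a-k)^2=1$ for all $a$.
\item $\alpha$ is supported on $[0,7]$, with $0\le\alpha\le\frac14$, $|\alpha'|\le\frac12$, and $\alpha=\frac14$ on $[1,6]$.
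\item $\psi=0$ on $(-\infty,0]$, with $0\le\psi'\le1$, and $\psi'=1$ on $[1,\infty)$.
\item $0\le\chi\le1$, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\end{itemize}
Define the absolute constants $D=8(1+\|\beta'\|_\infty)\cosh9$ and $Q=5D\exp(6+6e^6)$.

\paragraph{The trap}
Given $M\ge Q$, let $Y>0$ solve $\cosh(Y/D)=M$, and put $p=\lceil Y/D\rceil$. Define
\[
w(y)=M\sech\frac{y-Y}{D},\qquad u(y)=\Big(\beta\big(\tfrac{y-1}{D}-k\big)\Big)_{k=1}^{p}\in\R^p,
\]
and, for $(y,z)\in\R\times\R^p$,
\[
G(y,z)=-\int_0^yw(a)\tanh a\,da+w(y)\big(\cosh\|z\|-1-\langle u(y),z\rangle\big).
\]
The origin is an unstable critical point of $G$. After a small push, $y$ accelerates down a valley whose slope grows to about $M$. The valley floor keeps turning into new coordinates. For any step size of at least $Q/M$, the iterate eventually misses a turn and diverges between the walls.

\paragraph{The clock}
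A further coordinate $s$ descends a linear slope and pushes trap $j$ when it passes a position $\theta_j$. Take an integer $m\ge1$ with $4DmM\le\Lambda$, a number $s^*\le B$, and positions with $\theta_1\ge0$, $\theta_{j+1}\ge\theta_j+7\delta$ and $\theta_m+7\delta\le s^*$. For $x=(s,y_1,z_1,\dots,y_m,z_m)$, let
\[
\Phi(x)=\sum_{j=1}^m\Big[G(y_j,z_j)-\delta^2\alpha\Big(\frac{s-\theta_j}{\delta}\Big)\tanh\frac{y_j}{\delta}\Big]+2\delta\psi(s-s^*),
\qquad f_\infty(x)=-2\delta s+\Phi(x).
\]

\paragraph{The plateau}
Divergence on $f_\infty$ would show in the gradient, so we flatten $\Phi$ above a height $H$. Let $J=\lceil8B^22^{B2^B}\rceil$ and $H_i=B^{2\cdot3^i}$ for $1\le i\le J$. The \emph{bands} $(H_i,H_i^3)$ are disjoint. For $H\in\{H_1,\dots,H_J\}$, let $S(a)=a$ for $a\le H$, and
\[
S'(a)=\chi(a/H)+\big(1-\chi(a/H)\big)(H/a)^2\chi(a/H^2)\qquad\text{for }a\ge H.
\]
Then $S$ is smooth, $0\le S'\le1$, and $S'=0$ on $[2H^2,\infty)$. The hard function, with $x_0=0$, is
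\[
f_H(x)=-2\delta\big(s-\psi(s-H)\big)+S(\Phi(x)).
\]

\begin{lemma}\label{lem:class}
There is an absolute constant $C_0\ge2$ such that
\[
\|\nabla^2f_H\|\le C_0(1+\|\nabla f_H\|),\qquad f_H(0)-\inf f_H\le2\delta s^*+4DmM+1 .
\]
For $f\in\{f_H,f_\infty\}$, we have $-\partial_sf\le\frac52\delta$ everywhere and $-\partial_sf\ge\frac32\delta$ whenever $s\le s^*$.
\end{lemma}

The next lemma is the main step. It holds for every step size in the given range, however the iterates are aligned with the trap.

\begin{lemma}\label{lem:launch}
There is an absolute constant $C_1\ge4$ such that the following holds with $W=C_1\ln\ell$. Run gradient descent on $f_\infty$ with a constant step size $\eta\in[Q/M,1]$, from a point with $s\le\theta_j$ and $(y_j,z_j)=0$. Within time $W$ after the last iterate with $s\le\theta_j$, it reaches an iterate with $\Phi\ge H_J^3$.
\end{lemma}

For a sequence of step sizes, we call the iterates of gradient descent on $f_\infty$ from $0$ its \emph{reference iterates}. They do not depend on $H$. Let $e_s$ be the unit vector of the coordinate $s$.

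\begin{lemma}\label{lem:strand}
Take at most $B^2$ step sizes in $(0,1]$, and suppose that none of their reference iterates has $\Phi\in(H,H^3)$. Then gradient descent on $f_H$ from $0$ agrees with the reference iterates up to and including the first one with $\Phi\ge H^3$. From that iterate on, the gradient equals $-2\delta e_s$. This remains true under any continuation with step sizes in $(0,1]$ and at most $B^2$ steps in total.
\end{lemma}

We call these later iterates \emph{stranded}. Before the first trap the gradient is also $-2\delta e_s$, so a gradient report cannot tell whether the trap has been sprung.

For Theorem \ref{thm:grad}(a), we place one trap with $M=\Theta(\Lambda)$ in one of $\Theta(B/W)$ time slots, chosen at random. The method must either end an episode inside that slot or cross it with step size $\gO(1/\Lambda)$. For Theorem \ref{thm:rewind}(b), we place $2K$ traps with $M=\Theta(\Lambda/K)$. In both proofs a random choice of $H$ gives the hypothesis of Lemma \ref{lem:strand}.

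\section{Conclusion}

We have determined how many decisions episodic gradient descent needs under relaxed smoothness. Rules based on endpoint gradients must decide almost as often as ordinary clipping, or lose its whole advantage. Losses and checkpoints together reduce the dependence on $1/\epsilon$ from polynomial to logarithmic. For loss reports, our bounds differ by the logarithmic cost of bisection. The lower bounds concern Definition \ref{def:method}, so they do not cover momentum or step sizes that vary within an episode. We also leave open whether seeing the endpoint itself, as well as its gradient, can replace the loss.

\appendix

\section{Preliminaries}

\subsection{An Auxiliary Lemma}

For the upper bounds we replace $f$ by $(L_1^2/L_0)f(\cdot/L_1)$. The new function is $(1,1)$-smooth with gap at most $\Lambda$. The tolerance becomes $\delta=1/\ell$, and step sizes are multiplied by $L_0$. The following standard lemma is a version of Lemmas A.2 and A.3 of \citet{bzhang}.

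\begin{lemma}\label{lem:descent}
Let $f$ be $(1,1)$-smooth and $g=\|\nabla f(x)\|$. If $\|v\|\le\frac12$, then
\[
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+(1+g)\|v\|^2 .
\]
If $\eta(1+g)\le\frac12$, then $x^+=x-\eta\nabla f(x)$ satisfies $f(x^+)\le f(x)-\eta g^2/2$ and $\|\nabla f(x^+)\|\le2g$.
\end{lemma}

\begin{proof}
By Gr\"onwall's inequality, $1+\|\nabla f\|\le e^{1/2}(1+g)$ on the segment from $x$ to $x+v$. Hence $\|\nabla^2f\|\le2(1+g)$ there. All claims follow by integrating along the segment.
\end{proof}

\subsection{Properties of the Trap}

The function $w$ increases on $(-\infty,Y]$, with $w(0)=1$ and $w(Y)=M$. It satisfies
\begin{equation}\label{eq:w}
|w'|\le w/D,\qquad|w''|\le w/D^2,\qquad\int_\R w=\pi DM,\qquad\int_0^Y\frac{dy}{w(y)}\le D .
\end{equation}
The curve $u$ vanishes on $(-\infty,1]$. It has $\|u\|\le1$, with equality on $[D+1,Y]$. Also $\|u'\|\le2\|\beta'\|_\infty/D$, $\|u''\|\le C$, and $u(y)\perp u(y')$ whenever $|y-y'|\ge2D$.

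Write $r=\|z\|$. Differentiating, and using $r\le\cosh r$ and the choice of $D$, gives
\begin{align}
\nabla_zG&=w(y)\Big(\frac{\sinh r}{r}\,z-u(y)\Big),\label{eq:gz}\\
|\partial_yG+w(y)\tanh y|&\le\frac{w(y)\cosh r}{4\cosh9},\label{eq:gy}\\
\|\nabla G\|+\|\nabla^2G\|&\le Cw(y)\cosh r.\label{eq:gh}
\end{align}
Finally, since $\cosh r-1-r\ge-\frac12$,
\begin{equation}\label{eq:glow}
G\ge-\pi DM+w(y)(\cosh r-1-r)\ge-4DM .
\end{equation}

\section{Proof of Lemmas in Section \ref{sec:sketch}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:class}}

\emph{Clock.} For each $s$, at most one of the terms containing $\alpha$ is active. That term is at most $\delta^2/4$ in absolute value. Its $s$-derivative is at most $\delta/2$ and its $y_j$-derivative at most $\delta/4$ in absolute value, and its Hessian is bounded by $C$. The bounds on $\partial_sf$ follow, since $0\le S'\le1$, $\psi'\ge0$ and $s^*\le H$.

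\emph{Gap.} We have $f_H(0)=0$, $S(a)\ge\min\{a,H\}$, and $s-\psi(s-a)\le a+1$ for all $s$ and $a$. If $\Phi\le H$, then \eqref{eq:glow} gives
\[
f_H\ge-2\delta(s^*+1)-4DmM-\delta^2/4\ge-(2\delta s^*+4DmM+1).
\]
If $\Phi>H$, then $f_H\ge H-2\delta(H+1)\ge0$.

\emph{Smoothness.} We first claim that
\begin{equation}\label{eq:self}
w(y)\cosh r\le8(1+\|\nabla G\|).
\end{equation}
If $r\ge2$, then \eqref{eq:gz} gives $\|\nabla_zG\|\ge w(\sinh r-1)\ge\frac12w\cosh r$. If $r<2$ and $y\ge1$, then \eqref{eq:gy} gives $|\partial_yG|\ge w/2\ge\frac18w\cosh r$. If $r<2$ and $y<1$, then $w\le2$ and $w\cosh r\le8$. This proves the claim.

Up to a term of norm at most $C$, the matrix $\nabla^2\Phi$ is block diagonal with blocks $\nabla^2G(y_j,z_j)$. So \eqref{eq:gh} and \eqref{eq:self} give $\|\nabla^2\Phi\|\le C(1+\|\nabla\Phi\|)$. The definition of $f_H$ gives $S'(\Phi)\|\nabla\Phi\|\le\|\nabla f_H\|+1$. In
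\[
\nabla^2f_H=2\delta\psi''(s-H)e_se_s^\top+S'(\Phi)\nabla^2\Phi+S''(\Phi)\nabla\Phi\nabla\Phi^\top,
\]
the first two terms therefore have norm at most $C(1+\|\nabla f_H\|)$.

The third term vanishes unless $\Phi\ge H$. In that case, \eqref{eq:glow} and the inequality $\cosh r\le2(\cosh r-1-r)+4$ give
\[
\sum_jw(y_j)\cosh\|z_j\|\le2\Phi+CmM\le C\Phi .
\]
Hence $\|\nabla\Phi\|\le C\Phi$ by \eqref{eq:gh}. Moreover, $|S''(a)|\le C(S'(a)/a+1/a^2)$ for all $a\ge H$. Indeed, on $[H,2H]$ we have $S'\ge\frac14$ and $|S''|\le C/H$. On $[2H,H^2]$ we have $|S''|=2S'/a$. On $[H^2,2H^2]$ we have $|S''|\le CH^2/a^3\le C/a^2$. Thus
\[
|S''(\Phi)|\,\|\nabla\Phi\|^2\le C\big(S'(\Phi)\|\nabla\Phi\|+1\big)\le C(1+\|\nabla f_H\|).\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:launch}}

Drop the index $j$, and write $(y_t,z_t)$ for the state of the trap at step $t$. Put
\[
r_t=\|z_t\|,\qquad q_t=\eta w(y_t),\qquad E_t=q_t\cosh r_t .
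\]
The update is
\[
y_{t+1}=y_t-\eta\,\partial_yG(y_t,z_t)+\eta a_t,\qquad
z_{t+1}=\Big(1-q_t\frac{\sinh r_t}{r_t}\Big)z_t+q_tu(y_t),
\]
where $a_t=\delta\,\alpha((s_t-\theta)/\delta)\sech^2(y_t/\delta)\in[0,\frac1{12}]$. Call an index $t$ \emph{escaping} if $r_t\ge4$ and $E_t\ge8r_t$.

\paragraph{Step 1: escape is permanent.}
Let $t$ be escaping, so that $E_t\ge32$. By \eqref{eq:gz}, $E_t/2\le\|z_{t+1}-z_t\|\le2E_t$. Hence
\[
r_{t+1}-r_t\ge E_t/2-2r_t\ge E_t/4,\qquad r_{t+1}\le3E_t .
\]
By \eqref{eq:gy}, $|y_{t+1}-y_t|\le q_t+E_t/(4\cosh9)+\frac1{12}\le E_t$. So $q_{t+1}\ge q_te^{-E_t/D}$ by \eqref{eq:w}. Since $D\ge8$,
\begin{equation}\label{eq:tower}
E_{t+1}\ge\tfrac12E_t\,e^{r_{t+1}-r_t-E_t/D}\ge\tfrac12E_t\,e^{E_t/8}\ge27E_t\ge8r_{t+1}.
\end{equation}
Thus $t+1$ is escaping.

\paragraph{Step 2: the trap starts.}
Until $y$ first reaches $1$, we have $u(y_t)=0$ and $z_t=0$, so
\[
y_{t+1}=y_t+q_t\tanh y_t+\eta a_t .
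\]
In this phase $y_t\ge0$, $q_t\ge\eta$ and $0\le y_{t+1}-y_t\le\frac32q_t$.

By Lemma \ref{lem:class}, the clock passes $\theta+6\delta$ within time $8$ after the last iterate with $s\le\theta$. The steps that start in $[\theta+\delta,\theta+6\delta]$ advance it by at least $\frac52\delta$, so they take time at least $1$. On these steps $a_t\ge\delta/5$ as long as $y_t<\delta/10$. Hence $y$ reaches $\delta/10$ within time $8$. After that, $y_{t+1}\ge(1+\eta/2)y_t\ge e^{\eta/3}y_t$ while $y_t<1$. So $y$ reaches $1$ within a further time $3\ln(10\ell)+1$.

\paragraph{Step 3: the trap accelerates.}
We use four facts.
\begin{enumerate}
\item[(F1)] If $1\le y_t\le Y$ and $r_t\le9$, then $\frac12q_t\le y_{t+1}-y_t\le\frac32q_t$. This follows from \eqref{eq:gy}, $\tanh1>\frac34$ and $\eta\le q_t$.
\item[(F2)] If $q_t\le\frac1{30}$ and $r_t\le4$, then $r_{t+1}\le4$. Indeed, $r\mapsto r-q_t\sinh r$ is nonnegative and increasing on $[0,4]$, so $r_{t+1}\le4-q_t\sinh4+q_t$.
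\item[(F3)] If $q_t>\frac1{30}$ and $t$ is not escaping, then $r_t\le9$. Indeed, $\cosh r\ge240r$ for $r\ge9$.
\item[(F4)] If $y_t\le Y$, $q_t\le4De^6$ and $y_{t+1}-y_t\le\frac32q_t$, then $y_{t+1}\le Y$. Otherwise $Y-y_t\le6e^6D$, and \eqref{eq:w} gives $q_t\ge\eta M\exp(-6e^6)\ge5De^6$.
\end{enumerate}
Let $k$ be the first index that is escaping or has $q_k\ge4D$, with $k=\infty$ if there is none. We claim that $0=y_0\le\dots\le y_t\le Y$ for all $t\le k$. Suppose this holds for some $t<k$. Then $q_0\le\dots\le q_t$, so (F2) or (F3) gives $r_t\le9$. Step 2 or (F1) gives $0\le y_{t+1}-y_t\le\frac32q_t\le6D$, and (F4) gives $y_{t+1}\le Y$. This proves the claim.

For $t<k$ with $y_t\ge1$, (F1) and \eqref{eq:w} give
\[
\eta\le\frac{2(y_{t+1}-y_t)}{w(y_t)}\le2e^6\int_{y_t}^{y_{t+1}}\frac{dy}{w(y)} .
\]
These steps therefore take time at most $2e^6D$. In particular, $k$ is finite.

\paragraph{Step 4: the iterate misses a turn.}
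Suppose that neither $k$ nor $k+1$ is escaping. Then $4D\le q_k\le4De^6$. Since $w(y_k)\ge4D$, we have $y_k\ge D\ln(4D)\ge D+1$. By (F3), (F1) and (F4),
\[
y_k+2D\le y_{k+1}\le Y .
\]
So $q_{k+1}\ge4D$, and $u(y_{k+1})$ is a unit vector orthogonal to $u(y_0),\dots,u(y_k)$. The vector $z_{k+1}$ lies in the span of the latter vectors. It follows that $r_{k+2}\ge q_{k+1}\ge4D$.

By (F3) and (F1) again, $y_{k+2}-y_{k+1}\le\frac32q_{k+1}\le\frac32r_{k+2}$. Hence $q_{k+2}\ge4De^{-r_{k+2}/2}$, and
\[
E_{k+2}\ge2De^{r_{k+2}/2}\ge8r_{k+2}.
\]
Thus $k+2$ is escaping.

\paragraph{Step 5: conclusion.}
By Steps 2--4, an escaping index occurs within time $C\ln\ell$. At every escaping index, \eqref{eq:glow} and $\eta\le1$ give
\[
\Phi\ge E_t/2-4DmM-1\ge E_t/2-\Lambda-1 .
\]
By \eqref{eq:tower}, $E_t/8\ge\ell$ after $C\ln\ell$ further steps, and $E_{t+1}/8\ge\exp(E_t/8)$ at each step. Assumption \ref{ass}(iii) gives $B\le e^{3\ell}$. So $H_J^3+\Lambda+1$ is at most the value obtained by applying $\exp$ to $\ell$ an absolute number of times. That many additional steps give $\Phi\ge H_J^3$. Each step takes time at most $1$, which proves the lemma. \hfill$\square$

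\subsection{Proof of Lemma \ref{lem:strand}}

By Lemma \ref{lem:class}, all iterates have $s\le\frac52\delta B^2<H$, so $\psi'(s-H)=0$. Where $\Phi\le H$, it follows that $\nabla f_H=\nabla f_\infty$. This gives the first claim. Where $\Phi\ge2H^2$, we have $\nabla f_H=-2\delta e_s$, so a step only increases $s$. Increasing $s$ by any amount lowers $\Phi$ by at most $\delta^2/2$. Since $H^3-1\ge2H^2$, the iterates never leave this region once $\Phi\ge H^3$. \hfill$\square$

\section{Proof of Main Results}\label{app:main}

For both lower bounds we set
\begin{equation}\label{eq:choice}
\Lambda'=\frac{\Lambda}{3C_0},\qquad s^*=\frac{\Lambda'}{2\delta},\qquad M=\frac{\Lambda'}{4Dm}.
\end{equation}
There is an absolute $c_1\in(0,1)$ such that $m\le c_1\Lambda$ implies $M\ge\max\{Q,C_1\}$. We take $\Lambda_0=1/c_1$. By Lemma \ref{lem:class}, the gap of $f_H$ is at most $2\Lambda'+1\le\Lambda/C_0$. So the function
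\[
x\mapsto\frac{C_0L_0}{L_1^2}\,f_H\Big(\frac{L_1x}{C_0}\Big)
\]
satisfies Assumption \ref{ass}. Its $\epsilon$-stationary points correspond to the $\delta$-stationary points of $f_H$. A step size of at most $2/L_0$ corresponds to a step size of at most $2/C_0\le1$ on $f_H$. We may therefore work with $f_H$ directly.

It suffices to give a distribution of instances on which the method succeeds with probability at most $1/4$ for each fixed seed. We fix the seed in both lower bound proofs.

\subsection{Proof of Theorem \ref{thm:grad}}

\paragraph{Part (a).}
Suppose that $1\le K<cB/\ln\ell$ and $T<cB\Lambda\le B^2$. The case $K=0$ is immediate, since $x_0$ is not $\delta$-stationary. Take $m=1$, so the dimension is $p+2=\gO(\ln\Lambda)$.

Assign to each iterate the time $\tau$ of the path of steps that leads to it from $x_0$. Define the \emph{null run} by answering the method as if each iterate were the point $(2\delta\tau,0,0)$, with loss $-4\delta^2\tau$ and gradient $-2\delta e_s$. The null run does not depend on $\theta_1$ or $H$. Each of its episodes occupies an interval of time whose ends are times of checkpoints.

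Let $P=\lfloor s^*/(2\delta W)\rfloor$. Then $P\ge1$, and so $P\ge B/(24C_0W)$. Consider the slots $[iW,(i+1)W]$ for $0\le i<P$. Call a slot \emph{spoiled} if it contains the time of a checkpoint of the null run, or lies inside the interval of an episode with step size below $Q/M$. The number of spoiled slots is at most
\[
2(K+1)+\frac{TQ}{MW}\le4K+\frac{12C_0DQ\,T}{\Lambda W}\le\frac P8,
\]
provided that $c$ is small enough.

Choose $i$ uniformly and put $\theta_1=2\delta iW$. Independently choose $H$ uniformly from $\{H_1,\dots,H_J\}$. Given $i$, the paths of the null run have at most $T\le J/8$ reference iterates besides $x_0$, and each lies in at most one band. So with probability at least $3/4$, the slot is not spoiled and none of these reference iterates has $\Phi\in(H,H^3)$. We show that the method fails on this event.

Apply the episodes of the null run to $f_H$. A checkpoint with time $\tau<iW$ is the point $(2\delta\tau,0,0)$, and all observations in the episode ending there equal the null answers. An episode that starts before the slot and ends after it has step size at least $Q/M$. By Lemmas \ref{lem:launch} and \ref{lem:strand}, it ends at a stranded point. An episode that starts from a stranded point also ends at one. No checkpoint has its time inside the slot, so every checkpoint has gradient $-2\delta e_s$.

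With gradient reports, induction on the episodes now shows that the method makes the same choices as in the null run. Its output has gradient norm $2\delta$.

A forward method makes the null choices up to and including the first episode that crosses the slot, if there is one. After that episode it may act differently, but all its later iterates are stranded by Lemma \ref{lem:strand}. Its output also has gradient norm $2\delta$.

\paragraph{Part (b).}
We use the normalization of Lemma \ref{lem:descent}. Let $n=1+\lfloor\frac12\log_2\ell\rfloor$, and read the first gradient norm with an episode of length zero. At a checkpoint with gradient norm $g$, proceed as follows.
\begin{itemize}
\item If $g\le\delta$, stop.
\item If $g\ge\sqrt\delta$, take one step of size $1/(2+2g)$.
\item Otherwise take $I$ steps of size $\frac14$, with $I$ uniform on $\{1,\dots,n\}$.
\end{itemize}
A step of the second kind lowers $f$ by at least $g^2/(4+4g)\ge\delta/8$. In an episode of the third kind, the gradient norm after $t\le n-1$ steps is at most $2^t\sqrt\delta\le1$. So each step lowers $f$ by at least one eighth of the squared gradient norm. In particular $f$ never increases, and there are at most $8\Lambda/\delta=8B/\ell$ episodes of the second kind.

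For an episode of the third kind, consider its $n$ possible endpoints. If at least $n/4$ of them are $\delta$-stationary, the method then stops with probability at least $\frac14$. The expected number of such episodes is at most $4$. Otherwise, with probability at least $\frac12$ we have $I\ge n/2$, and then at least $n/4$ steps start at points that are not $\delta$-stationary. The expected decrease is at least $n\delta^2/64$, so the expected number of these episodes is at most $64B/n$.

The expected numbers of episodes and steps are thus $\gO(B/\ln\ell)$ and $\gO(B)$. We stop the method before it exceeds four times either bound. By Markov's inequality it succeeds.

For the second method, note that $f(x)\le f(x_0)$ implies $g^2/(4+4g)\le\Lambda$, and so $g\le8\Lambda$. Hence Lemma \ref{lem:descent} applies to every step of size $\eta=1/(18\Lambda)$. At most $2\Lambda/(\eta\delta^2)=36B\Lambda$ iterates are not $\delta$-stationary. One episode with length uniform on $\{0,\dots,\lceil72B\Lambda\rceil\}$ therefore succeeds. \hfill$\square$

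\subsection{Proof of Theorem \ref{thm:rewind}}

\paragraph{Part (a).}
In the normalization of Lemma \ref{lem:descent}, put $h=\Lambda/m\ge1$. Then $\eta=1/(4h)$ and $n=\lceil8h^2/\delta^2\rceil$. If the run in line 3 passes, $f$ decreases by at least $n\eta\delta^2/2\ge h$.

Otherwise, the inner loop keeps the invariant that the run of $I$ steps from $x$ fails, because two consecutive passing runs form a passing run. It never increases $f(x)$. When it ends, a single step from $x$ fails. Let $g=\|\nabla f(x)\|$. If $\delta<g\le h$, then $\eta(1+g)\le\frac12$, and that step would pass by Lemma \ref{lem:descent}. So either $g\le\delta$ and the algorithm returns, or $g>h$. In the second case line 13 lowers $f$ by at least $g^2/(8+8g)\ge h/16$.

There are therefore at most $16m+1$ iterations of the outer loop. Each inner iteration reduces $I$ by at least the number of steps it takes. So an outer iteration uses at most $2n+1$ steps and $\lceil\log_2n\rceil+3$ episodes. This count includes an episode of length zero that reports whether $g\le\delta$ and gives $1+g$ to within a factor of two. The stated bounds follow.

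With log reports, a failed run in line 3 reports the index of its first failing step. One replay up to that index replaces the inner loop. Each outer iteration then uses at most four episodes.

\paragraph{Part (b).}
By Lemma \ref{lem:class}, every $\delta$-stationary point has $s>s^*$, and a step increases $s$ by at most $\frac52\delta$. Any instance with $m=1$ therefore gives $T\ge2s^*/(5\delta)=B/(15C_0)$. This proves the claim when $2K>c_1\Lambda$. The claim is also clear when $T>B^2$, since $\Lambda\le B$.

In the remaining case, take $m=2K$ in \eqref{eq:choice}. Put $\lambda=s^*/m=2DM/\delta$ and $\theta_j=(j-1)\lambda$. Since $M\ge C_1$, we have $\lambda\ge\frac52\delta W$ and $\lambda\ge7\delta$.

The method can receive at most $2^{K2^B}$ sequences of reports, and each leads to at most $T$ steps. Taken together, all these possible runs have at most $B^22^{B2^B}\le J/8$ reference iterates besides $x_0$. Choose $H$ uniformly from $\{H_1,\dots,H_J\}$. With probability at least $7/8$, none of them has $\Phi\in(H,H^3)$.

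Suppose that this event holds and the output is $\delta$-stationary. By Lemma \ref{lem:strand}, no iterate on the path from $x_0$ to the output is stranded, so the path consists of reference iterates. Along it, $s$ increases from $0$ to beyond $s^*$. The path is made of at most $K$ episodes. Hence at least $K$ of the $2K$ intervals $(\theta_j,\theta_j+\lambda]$ contain the clock value of no checkpoint on the path.

Each such interval is crossed by a single episode. That episode starts with $s\le\theta_j$, and hence with $(y_j,z_j)=0$. If its step size were at least $Q/M$, Lemma \ref{lem:launch} would give a stranded iterate with $s\le\theta_j+\frac52\delta W\le\theta_j+\lambda$. So its step size is below $Q/M$, and the interval contains at least $\lfloor2\lambda M/(5\delta Q)\rfloor\ge\lambda M/(5\delta Q)$ iterates. Summing over these intervals,
\[
T\ge\frac{K\lambda M}{5\delta Q}=\frac{\Lambda'^2}{160\,DQK\delta^2}\ge\frac{cB\Lambda}{K}.
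\]
If $T$ is smaller than this, the success probability is at most $1/8$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fed}}

Averaging the bounds on $\|\nabla^2f_i\|$ shows that $f$ is $(\bar L_0,\bar L_1)$-smooth. Normalize so that $\bar L_0=\bar L_1=1$, and keep the name $\sigma$ for the rescaled noise bound. The averaged stochastic gradient $v_t$ has error at most $\sigma$ and variance at most $\nu^2=\sigma^2/(Nb)$. Put
\[
\eta=\min\Big\{\frac1{24},\frac1{48\sigma},\frac{\delta^2}{64\nu^2},\frac m\Lambda\Big\},\qquad h=\frac1{12\eta}\ge\max\{2,4\sigma\},\qquad n=\Big\lceil\frac{32\Lambda}{\eta\delta^2}\Big\rceil .
\]
Consider the process $x_{t+1}=x_t-2^{-k_t}\eta v_t$, where $k_t$ is the least nonnegative integer with $2^{-k_t}\|v_t\|\le h$. Write $g_t=\|\nabla f(x_t)\|$.

If $g_t\le h/2$, then $k_t=0$ almost surely. Since $\eta(1+g_t)\le\frac1{12}$ and $1+g_t\le2+g_t^2$, Lemma \ref{lem:descent} gives
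\[
\E[f(x_{t+1})\mid x_t]-f(x_t)\le-\eta g_t^2+(1+g_t)\eta^2(g_t^2+\nu^2)\le-\frac{\eta g_t^2}2+\frac{\eta\delta^2}{32}.
\]
If $g_t>h/2$, then $g_t\ge1$ and $\sigma\le g_t/2$. So $\|v_t\|\ge h/4$ and $\langle\nabla f(x_t),v_t\rangle\ge g_t\|v_t\|/3$. The step has length $a\in[\frac1{48},\frac1{12}]$, and almost surely
\[
f(x_{t+1})-f(x_t)\le-\frac{g_ta}3+2g_ta^2\le-\frac h{576}.
\]

Let $n_1$ count the indices $t<n$ with $\delta<g_t\le h/2$, and let $n_2$ count those with $g_t>h/2$. Summing the two bounds,
\[
\frac{\eta\delta^2}2\,\E n_1+\frac h{576}\,\E n_2\le\Lambda+\frac{n\eta\delta^2}{32}.
\]
We have $h/576\ge\eta/12\ge\eta\delta^2/2$. It follows that $\E(n_1+n_2)\le n/8$ and $\E n_2=\gO(\eta\Lambda)=\gO(m)$. In particular, if $U$ is uniform on $\{0,\dots,n-1\}$, then $x_U$ is $\delta$-stationary with probability at least $7/8$.

It remains to compute $x_U$ in few episodes. Draw $U$ and the samples for each index $t$ in advance. From the current iterate, run $\lceil n/m\rceil$ unclipped steps, or fewer if index $U$ comes first. The report gives the first $t$ with $k_t>0$ and the value of $k_t$, if there is such a $t$. If there is none, keep the endpoint. Otherwise replay the steps up to $x_t$ and take one step of size $2^{-k_t}\eta$.

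This reproduces the process exactly. It uses at most $m+1+3n_2$ episodes, each of length at most $\lceil n/m\rceil$. By Markov's inequality, a budget of $\gO(m)$ episodes suffices with probability at least $7/8$. The total number of steps is then $\gO(n)$, and undoing the normalization gives the stated bound. \hfill$\square$

\end{document}
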